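# Learning in Continuous Games without Variational Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online mirror descent is known to converge almost surely, from noisy gradient feedback, to the set of Nash equilibria of a variationally stable game. Variational stability has been conjectured to be the minimal assumption for global convergence. We determine what is needed when the learning rule may be chosen freely, and find that no assumption on the strategic structure of the game is needed. There is a single no-regret rule whose last iterate converges almost surely to the set of Nash equilibria in *every* concave game with Hölder continuous gradients, however degenerate. Each player uses only its own action set, the round number, and noisy observations of its own gradient. Any prescribed modulus of continuity can replace Hölder continuity, and this is sharp: the games governed by a family of moduli can all be learned by one rule if and only if one modulus dominates the family. In particular, no rule learns all concave games, even with exact gradients, unbounded memory and shared randomness. The positive result rests on a degree theorem for games of incomplete information. It concerns what is possible; the rule itself is extremely slow.**

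## I. Introduction

In an online decision problem, a player repeatedly picks an action $x^t$, collects a payoff $u^t(x^t)$, and receives limited feedback about the function $u^t$. The usual goal is to keep the regret $\max_x\sum_{s\le t}[u^s(x)-u^s(x^s)]$ of order $o(t)$. Online mirror descent (OMD) achieves this from one noisy gradient per round [2]. When several such players meet in a repeated game, small regret constrains only the empirical distribution of play. The actions themselves may cycle forever, even in zero-sum games [3].

Zhou, Mertikopoulos, Moustakas, Bambos and Glynn [1] isolated a condition that rules this out. Let $v$ be the profile of the players' payoff gradients. A game is *variationally stable* if $\langle v(x),x-x^*\rangle\le0$ for every joint action $x$ and every Nash equilibrium $x^*$, with equality exactly when $x$ is an equilibrium. In such a game, if $v$ is Lipschitz, the last iterate of noisy OMD converges almost surely to the set of equilibria [1, Theorem 5]. The authors conjectured that variational stability is the minimal assumption for global convergence.

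Their conjecture is posed in the context of OMD. Behind it lies a question that refers to no particular algorithm: *in which concave games can no-regret players, each seeing only a noisy gradient of its own payoff, drive the actual sequence of play to the Nash equilibria?*

Exhaustive search does not answer this question, because every experiment is part of the play. Eventually the players may only try joint actions that are already near equilibrium. Local search does not answer it either. A player whose gradient is invisible at one precision may have to cross its whole action set at the next. Others may then have to jump to a different branch of equilibria, and anyone affected by that jump must react in the same round. These players cannot see one another, and the influence between them may run in only one direction.

### Our Contributions

We make three contributions. First, we introduce *essential models*. A model lists finitely many possible games and records which of them each player can tell apart. It is essential if experiments near equilibrium reveal nothing further and a certain degree is odd. We prove that this property survives any gain of private information, once the players have again exhausted such experiments (Theorem 1).

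Second, we construct a no-regret rule that converges almost surely to the set of Nash equilibria in every concave game whose gradient has a given modulus of continuity, up to an unknown constant (Theorems 2 and 3). One modulus covers all Hölder gradients. Thus the conclusion of [1, Theorem 5] can be obtained, from the same feedback, with variational stability deleted from the hypotheses. The equilibria need not be unique, isolated or regular, and the number of players is unknown.

Third, we prove that the modulus cannot be dropped (Theorem 4). Together, these results characterize the regularity classes that can be learned (Theorem 5).

Our rule is not OMD, which it uses only as a safeguard, and we make no claim about the games in which OMD itself converges. The rule enumerates discretized games and is far too slow for practical use. Some slowness is unavoidable, since finding fixed points from function values requires exponentially many queries [4].

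### Related work

Last-iterate convergence in continuous games has been extended to payoff feedback, weaker forms of stability, and unknown problem parameters [5]–[8]. These results assume monotonicity or a version of variational stability.

The closest results without such structure concern finite games. Regret testing converges in probability in two-player games [9], and a variant converges almost surely in generic games with any number of players [10]. Higher-order uncoupled dynamics, tuned to the game, can locally stabilize a regular mixed equilibrium [11]. There are also globally convergent updates for all finite games that read the whole payoff table [12]. To our knowledge, almost sure convergence in all Lipschitz concave games has not been obtained before for any rule with our information structure.

Known impossibility theorems restrict the dynamics through stationarity, bounded memory or continuity [13]–[16], or they require convergence to pure equilibria of finite games [17]. Theorem 4 restricts only what the players observe. It has no centralized counterpart, since Eaves' algorithm approaches the fixed points of any continuous map [18].

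Several of our ingredients are borrowed. Types come from Harsanyi [19], the refinement of information until nothing more is revealed from [20], and the use of the degree of an equilibrium component from index theory [21]. Lemma 3 is a classical congruence of Smith type [22]. We round with a random offset to make measurements reproducible, as in [23], and switch to a safe algorithm when regret grows, as in [24]. The proof of Theorem 4 follows the pattern of locking arguments in inductive inference [25].

## II. Uncoupled Learning in Continuous Games

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

### A. Concave Games and Moduli of Continuity

**Definition 1.** A *concave game* has players $i=1,\dots,N$, nonempty compact convex action sets $\mathcal X_i\subset\mathbb R^{m_i}$, and continuous payoffs $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. Each $u_i$ is concave and differentiable in $x_i$, and $v_i=\nabla_{x_i}u_i$ is continuous on $\mathcal X$.

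The set $\mathcal X^*$ of Nash equilibria is the zero set of the continuous function
$$\operatorname{Gap}(x)=\max_i\max_{p\in\mathcal X_i}\langle v_i(x),p-x_i\rangle .$$
By compactness, $\operatorname{dist}(x^t,\mathcal X^*)\to0$ if and only if $\operatorname{Gap}(x^t)\to0$.

**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $\mathfrak G(\omega)$ consists of all concave games, of all sizes, for which $|v(x)-v(x')|\le C\omega(|x-x'|)$ with some constant $C$ depending on the game. We say that $\omega^*$ *dominates* $\omega$ if $\omega/\omega^*$ is bounded on $(0,1]$.

Concavity gives
$$\omega(\rho)\min\{1,r/\rho\}\le\omega(r)\qquad(r\ge0,\ \rho>0).\tag{1}$$
Hence $\mathfrak G(\omega)$ contains all concave games with Lipschitz gradients, and membership is unaffected by rescaling the action sets. The modulus $\sum_{n\ge1}2^{-n}\min\{1,r\}^{1/n}$ covers all Hölder gradients at once.

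### B. Learning Rules

In round $t$, player $i$ chooses $X_i^t$ and observes a vector $\hat v_i^t$. The feedback is *exact* if $\hat v_i^t=v_i(X^t)$. More generally, we use the noise model of [1].

**Assumption 1.** Let $\mathcal F^t$ contain all feedback before round $t$ and all random draws made by the players up to the choice of $X^t$. For some unknown constant $V$,
$$\mathbf E[\hat v_i^t\mid\mathcal F^t]=v_i(X^t),\qquad \mathbf E[\|\hat v_i^t\|^2\mid\mathcal F^t]\le V .$$

**Definition 3.** A *rule* specifies, for each player and round, a Borel map from a random seed and that player's past feedback to an action. Neither the maps nor the law of the seed may depend on the payoffs. The rule *learns* a game if $\operatorname{dist}(X^t,\mathcal X^*)\to0$ almost surely. It has *no regret* if a player's expected regret is at most $o(t)$ against every adapted sequence of differentiable concave payoffs, with gradient feedback as in Assumption 1.

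The rules we construct are the same for all players, use independent private randomness, and depend only on the player's own action set. Our negative result allows a shared seed, known identities, and knowledge of all action sets.

In Sections II–V, each player privately translates and dilates its coordinates so that $\mathcal X_i\subset[0,1]^{m_i}$. Let $\Pi_i$ be the Euclidean projection onto $\mathcal X_i$, let $\Pi=(\Pi_i)_i$, and put $m=\sum_im_i$. Define $T:[0,1]^m\to[0,1]^m$ by
$$T_i(z)=\Pi_i\big(\Pi_iz_i+v_i(\Pi z)\big).$$
When $\Pi z$ is played, player $i$ can compute $T_i(z)$ from exact feedback.

**Lemma 1.** *For each game in $\mathfrak G(\omega)$ there is $L$ such that, for all $z,z'\in[0,1]^m$,*
$$|T(z)-T(z')|\le L\,\omega(|z-z'|),\qquad \operatorname{Gap}(\Pi z)\le L\,|z-T(z)| .$$

*Proof.* The first bound follows from (1) and the nonexpansiveness of projections. For the second, put $x=\Pi z$ and $x^+=T(z)$. The optimality condition for the projection gives, for $p\in\mathcal X_i$,
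$$\langle v_i(x),p-x_i\rangle\le\langle x_i^+-x_i,p-x_i^+\rangle+\langle v_i(x),x_i^+-x_i\rangle .$$
The right side is at most a constant times $\|x_i^+-x_i\|=\|\Pi_iT_i(z)-\Pi_iz_i\|\le\|T_i(z)-z_i\|$. ∎

## III. Essential Models: A Key Criterion

This section describes a state of knowledge from which the players can keep improving their precision without leaving a neighborhood of the equilibria.

We write $\deg(F,U)$ for the Brouwer degree at $0$ of a map $F$ on a bounded open set $U$. We use its homotopy, additivity and excision properties. We also use that a proper map between connected open subsets of $\mathbb R^n$ has a degree, computable at any target point, and that this degree is multiplicative under composition [26, VIII.4].

### A. Models and Plans

**Definition 4.** A *model* $\mathsf M$ is a finite set of *worlds*. A world $w$ has finitely many players, a dimension for each, and a continuous map $f^w:\mathbb R^{m^w}\to[0,1]^{m^w}$, where $m^w$ is the sum of the dimensions. Each *seat* $(w,i)$, consisting of a world and one of its players, has a *type* $a_i(w)$. Seats of the same type have the same dimension. Different seats in the same world have different types.

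A type represents everything a player knows. Only types that occur in some seat are counted.

A *plan* $z$ assigns to each type $a$ a real vector $z_a$ of the corresponding dimension. Plans form a vector space $Z_{\mathsf M}$. In world $w$, the plan produces the profile $z[w]=(z_{a_i(w)})_i$, and seat $(w,i)$ obtains the *reading* $f_i^w(z[w])$. The *residual* of the plan is
$$\operatorname{res}(z)=\max_w\big|z[w]-f^w(z[w])\big| .$$
Its sublevel sets are compact.

A plan is *mute* if seats of the same type always obtain the same reading. For a mute plan $z$, there is a unique plan $F(z)$ such that
$$F(z)[w]=z[w]-f^w(z[w])\quad\text{for every }w.\tag{2}$$
The map $F=F_{\mathsf M}$ is continuous on the set of mute plans, and $|F(z)|=\operatorname{res}(z)$ there.

To *split* a model by a plan is to append to the type of each seat its reading under that plan. Splitting by a plan that is not mute increases the number of types. This can happen only finitely often, since the number of seats is fixed.

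**Definition 5.** A model is *$\varepsilon$-saturated* if every plan with residual at most $\varepsilon$ is mute. It is *$\varepsilon$-essential* if, in addition, the open set $S_{\mathsf M}=\{\operatorname{res}<\varepsilon\}$ has a connected component $K$ with $\deg(F,K)$ odd.

In a saturated model, $|F|=\varepsilon$ on the boundary of every component $K$. Thus the degree is defined, and $F$ is a proper map from $K$ to the open ball $\{|z|<\varepsilon\}$. An essential model has a plan with residual zero, that is, a way of acting on private information that gives a fixed point in every world simultaneously.

### B. Properties of Essential Models

**Lemma 2.** *Let $\mathsf M$ be $\varepsilon$-saturated. Let $U$ be a bounded open set such that all plans in $\overline U$ are mute, $|F|\ge\varepsilon$ on $\partial U$, and $\deg(F,U)$ is odd. Then $\mathsf M$ is $\varepsilon$-essential.*

*Proof.* The set $S_{\mathsf M}$ misses $\partial U$, so each of its components that meets $U$ lies in $U$. Finitely many of these components cover the compact set of zeros of $F$ in $U$. Their degrees sum to $\deg(F,U)$, so one of them is odd. ∎

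**Lemma 3.** *Let $\Gamma\cong(\mathbb Z/2)^r$ act linearly on a finite-dimensional real space $Z$, with fixed subspace $Z^\Gamma$. Let $U$ be bounded, open and invariant. If $F:\overline U\to Z$ is continuous, equivariant and nonzero on $\partial U$, then*
$$\deg(F,U)\equiv\deg(F|_{Z^\Gamma},U\cap Z^\Gamma)\pmod 2 .$$

*Proof.* By induction on $r$, it suffices to treat one involution $\sigma$. Write $Z=Z^+\oplus Z^-$ for its eigenspaces. Approximate $F$ uniformly by a polynomial map $P$ and replace it by $(P+\sigma P\sigma)/2$. We may thus assume that $F$ is smooth.

Consider the equivariant perturbations $F(z)+(b,Bz^-)$, where $b\in Z^+$ and $B$ is a linear map of $Z^-$. Where $z^-\ne0$, the value depends submersively on $(b,B)$. By parametric transversality, all zeros there are nondegenerate for almost every $(b,B)$.

For almost every $b$, the restriction to $Z^+$ has only nondegenerate zeros. At each of them the full Jacobian is block diagonal, and its second block is invertible for almost every $B$. Hence some arbitrarily small perturbation makes all zeros nondegenerate. Both degrees then count zeros modulo $2$, and $\sigma$ pairs off the zeros outside $Z^+$. ∎

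A *morphism* $\phi:\mathsf M'\to\mathsf M$ sends each world to a world with the same players, dimensions and map, in such a way that seats of equal type go to seats of equal type. Thus the players know at least as much in $\mathsf M'$ as in $\mathsf M$. A morphism induces a linear map $\phi^*:Z_{\mathsf M}\to Z_{\mathsf M'}$ by $(\phi^*z)[w]=z[\phi w]$. It takes mute plans to mute plans, and by (2),
$$\operatorname{res}(\phi^*z)\le\operatorname{res}(z),\qquad F_{\mathsf M'}(\phi^*z)=\phi^*F_{\mathsf M}(z)\ \text{ for mute }z.\tag{3}$$

The following theorem is the main tool of the paper.

**Theorem 1.** *Let $\phi:\mathsf M'\to\mathsf M$ be a morphism of nonempty models. If $\mathsf M$ is $\varepsilon$-essential and $\mathsf M'$ is $\varepsilon$-saturated, then $\mathsf M'$ is $\varepsilon$-essential.*

*Proof.* We pass through a larger model in which the players hold arbitrary private messages. Its symmetry lets us apply Lemma 3.

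*Step 1: The larger model.* Let $A$ and $A'$ be the sets of types of $\mathsf M$ and $\mathsf M'$. Choose a group $H=(\mathbb Z/2)^r$ large enough to admit an injection $c:A'\to H$. Let $\Gamma=H^A$ be the group of maps from $A$ to $H$.

Define a model $\mathsf N_0$ with worlds $(w,g)$, where $w\in\mathsf M$ and $g\in\Gamma$. The world $(w,g)$ has the players and the map of $w$, and player $i$ has type $\big(a_i(w),g(a_i(w))\big)$. Split repeatedly by non-mute plans of residual at most $\varepsilon$, until none remains. Call the resulting $\varepsilon$-saturated model $\mathsf N$. It has the following property.

(U) *Every morphism from an $\varepsilon$-saturated model to $\mathsf N_0$ is also a morphism to $\mathsf N$.*

Indeed, suppose the map is a morphism just before one of the splits. By (3), the splitting plan pulls back to a plan of residual at most $\varepsilon$, which is mute. Seats of equal type therefore have images with equal readings, so the map is still a morphism after the split.

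We use four kinds of morphisms.

1) The projection $\pi:\mathsf N\to\mathsf M$, given by $(w,g)\mapsto w$.

2) The section $s:\mathsf M\to\mathsf N$, given by $w\mapsto(w,0)$. It is a morphism by (U).

3) The translations $(w,g)\mapsto(w,g+\gamma)$, for $\gamma\in\Gamma$. They are morphisms $\mathsf N\to\mathsf N_0$, hence $\mathsf N\to\mathsf N$ by (U).

4) The map $\iota:\mathsf M'\to\mathsf N$, given by $w'\mapsto(\phi w',g_{w'})$. Here $g_{w'}$ is chosen so that $g_{w'}(a_i(\phi w'))=c(a_i(w'))$ for every $i$, which is possible because the types in one world are distinct. This is a morphism by (U). It sends different types to different types, since $c$ is injective.

*Step 2: An odd component in $\mathsf N$.* The translations define a linear action of $\Gamma$ on $Z_{\mathsf N}$ that preserves residuals and commutes with $F_{\mathsf N}$. A plan $z$ is fixed exactly when $z[(w,g)]$ does not depend on $g$, that is, when $z=\pi^*s^*z$. Since $s^*\pi^*$ is the identity, $\pi^*$ is an isomorphism from $Z_{\mathsf M}$ onto $Z_{\mathsf N}^\Gamma$.

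Let $K$ be a component of $S_{\mathsf M}$ of odd degree, and let $\widetilde K$ be the component of $S_{\mathsf N}$ containing $\pi^*K$. The group permutes the components and fixes the points of $\pi^*K$, so $\widetilde K$ is invariant. The set $s^*\widetilde K$ is connected, lies in $S_{\mathsf M}$ and contains $K$. It therefore equals $K$, which gives
$$\widetilde K\cap Z_{\mathsf N}^\Gamma=\pi^*K .$$
By Lemma 3 and (3), $\deg(F_{\mathsf N},\widetilde K)$ is odd.

*Step 3: Descent to $\mathsf M'$.* Since $\iota$ is injective on types, we can write $Z_{\mathsf N}=Z_{\mathsf M'}\times\mathbb R^D$ with $\iota^*$ the first projection. Let $K'$ be the component of $S_{\mathsf M'}$ containing $\iota^*\widetilde K$. By (3), on $\widetilde K$ we have
$$F_{\mathsf N}(z',y)=\big(F_{\mathsf M'}(z'),G(z',y)\big)$$
for a continuous map $G$. Thus $F_{\mathsf N}=(F_{\mathsf M'}\times\mathrm{id})\circ\Psi$, where
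$$\Psi:\widetilde K\to K'\times(-\varepsilon,\varepsilon)^D,\qquad \Psi(z',y)=(z',G(z',y)).$$
The map $\Psi$ is proper because the composition is proper. Its domain and target are connected, so
$$\deg(F_{\mathsf N},\widetilde K)=\deg\Psi\cdot\deg(F_{\mathsf M'},K').$$
The left side is odd, and hence so is $\deg(F_{\mathsf M'},K')$. ∎

### C. An Example

Take two worlds, each with two scalar players and the map $f(z)=(z_1,z_1)$ on the unit square. Player 1 is indifferent and player 2 wants to match. Suppose only player 1 can tell the worlds apart. If it plays $0$ in one world and $1$ in the other, the residual is at least $1/2$ whatever player 2 does.

However, this model is not saturated. Let player 1 play $0$ in one world and $\varepsilon$ in the other, while player 2 plays $0$. This plan has residual $\varepsilon$ and reveals the world to player 2. After the split, the two players can make the large move together. Theorem 1 says that experiments of this kind always reveal enough, for any pattern of influence among any number of players.

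## IV. Convergence to Nash Equilibria

Fix a modulus $\omega$. The rule runs in stages. In each stage the players follow a finite script of plans that depends only on $\omega$ and the stage number. The script keeps the residual small in every world that continues the previous stage, and it extracts all the information available under that constraint.

### A. Construction of the Rule

Let $\varepsilon_k=2^{-k}$. Choose positive integers $q_0\le q_1\le\cdots$ with
$$k\,\omega(1/q_k)+2/q_k\le\varepsilon_k/4,\tag{4}$$
and let $\Lambda_k=\{0,1/q_k,\dots,1\}$. A *$k$-table* is a map $f:\Lambda_k^m\to\Lambda_k^m$ such that $|f(\zeta)-f(\zeta')|\le\varepsilon_k/4$ whenever $|\zeta-\zeta'|\le1/q_k$.

A *random rounding* $\zeta$ of a real vector $z$ is obtained by clipping each coordinate to $[0,1]$ and then rounding the coordinates independently to adjacent grid points, preserving their means. We extend each table continuously to $\mathbb R^m$ by $f(z)=\mathbf Ef(\zeta)$. Any two outcomes of the rounding are within $1/q_k$, and clipping does not increase the distance to $f(z)$. Hence every outcome satisfies
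$$|\zeta-f(\zeta)|\le|z-f(z)|+\varepsilon_k/2 .\tag{5}$$

We define the scripts together with models $\mathsf M_k$, whose sets of types are denoted by $A_k$. Let $\mathsf M_0$ be empty. Stage $k\ge1$ is built as follows.

1) **Worlds.** A world $w$ consists of at most $k$ players and the following data. Player $i$ has a dimension $m_i\le k$, a label $\lambda_i\in\{1,\dots,2^k\}$, and a memory $\mu_i\in A_{k-1}\cup\{\bot\}$. The labels are distinct. The world also has a $(k-1)$-table $f_{k-1}^w$ and a $k$-table $f_k^w$, both in dimension $\sum_im_i$. All such combinations are included. The initial type of player $i$ is $(m_i,\lambda_i,\mu_i)$.

2) **Protected worlds.** A world is *protected* if $|f_{k-1}^w-f_k^w|\le\varepsilon_k$ everywhere and some world of $\mathsf M_{k-1}$ has the same players and dimensions, the types $\mu_i$, and the map $f_{k-1}^w$.

3) **Probes.** A *probe* $(l,\zeta)$ consists of a level $l\in\{k-1,k\}$ and a plan $\zeta$ for the current types, with coordinates in $\Lambda_l$. Its readings are taken from the tables $f_l^w$. It is *admissible* if
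$$|\zeta[w]-f_l^w(\zeta[w])|\le2\varepsilon_{k-1}\quad\text{for every protected }w.$$
While some admissible probe is not mute, append one such probe to the script and split by it. Muteness and splitting refer to all worlds, protected or not.

4) **Closing.** Append one more admissible probe, so that the script is nonempty. This probe is mute, so splitting by it only renames the types. Let $\mathsf M_k$ consist of all the worlds, with their final types and the maps $f_k^w$.

All choices are fixed once and for all. The construction could fail only at step 4, if no admissible probe existed.

**Lemma 4.** *For every $k\ge1$, step 4 can be carried out and $\mathsf M_k$ is $\varepsilon_k$-essential.*

*Proof.* We argue by induction on $k$. Put $\varepsilon=\varepsilon_{k-1}$ and consider the types at the end of step 3. For either level $l$, we claim that

(M) *every real plan $z$ with $|z[w]-f_l^w(z[w])|\le3\varepsilon/2$ in all protected worlds is mute for the tables $f_l^w$ over all worlds.*

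To prove this, round all coordinates of $z$ randomly to $\Lambda_l$. By (5), every outcome is an admissible probe and is therefore mute. The types within a world are distinct, so the expected reading of seat $(w,i)$ is the $i$th block of $f_l^w(z[w])$. Taking expectations proves (M).

Let $\mathsf M^\circ$ consist of the protected worlds with the maps $f_{k-1}^w$. Any plan of $\mathsf M^\circ$ can be extended to the remaining types, so $\mathsf M^\circ$ is $\varepsilon$-saturated by (M). Types include memories, so step 2 provides a morphism $\mathsf M^\circ\to\mathsf M_{k-1}$. By induction and Theorem 1, $S_{\mathsf M^\circ}$ has a component $K$ on which $F^\circ=F_{\mathsf M^\circ}$ has odd degree.

Write a plan for all types as $(z,y)$, where $z\in Z_{\mathsf M^\circ}$ and $y\in\mathbb R^D$ collects the types that occur in no protected world. Set
$$U=K\times(-1,2)^D .$$
If no world is protected, as happens for $k=1$, omit the first factor here and below.

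In protected worlds the two tables differ by at most $\varepsilon/2$. By (M), every plan in $\overline U$ is therefore mute for the tables $f_k^w$. For these tables, the map (2) has the form
$$F(z,y)=\big(F^\circ(z)+e(z),\ y-g(z,y)\big),\qquad |e|\le\varepsilon/2,\quad g\in[0,1]^D .$$
For $\tau\in[0,1]$, the map $(F^\circ+\tau e,\ y-\tau g)$ has norm at least $\varepsilon/2=\varepsilon_k$ on $\partial U$. Hence $\deg(F,U)=\deg(F^\circ,K)$ is odd; it equals $1$ if the first factor is absent.

The full model with the maps $f_k^w$ is $\varepsilon_k$-saturated by (M), so it is $\varepsilon_k$-essential by Lemma 2. Finally, $F$ has a zero, and by (5) any rounding of this zero to $\Lambda_k$ is an admissible probe. ∎

Algorithm 1 carries out the scripts. It has one further parameter, the number $n_k$ of rounds spent on each probe of stage $k$.

---
**Algorithm 1** Scripted Play, for player $i$

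---
1: Set $\mu=\bot$. Draw $\sigma_{i,0}$ uniformly from $[0,1)$.
2: **for** $k=1,2,\dots$ **do**
3: &emsp;Draw $\lambda$ uniformly from $\{1,\dots,2^k\}$ and $\sigma_{i,k}$ uniformly from $[0,1)$. Set $a=(m_i,\lambda,\mu)$.
4: &emsp;**for** each probe $(l,\zeta)$ in the script of stage $k$ **do**
5: &emsp;&emsp;If $a$ is not a type on which $\zeta$ is defined, set $a=\bot$. Use the convention $\zeta_\bot=0$.
6: &emsp;&emsp;Play $x_i=\Pi_i\zeta_a$ for $n_k$ rounds. Let $\bar v_i$ be the average feedback.
7: &emsp;&emsp;Compute $\lfloor q_l\Pi_i(x_i+\bar v_i)+\sigma_{i,l}\rfloor/q_l$ coordinatewise. If $a\ne\bot$, append this reading to $a$.
8: &emsp;**end for**
9: &emsp;Set $\mu=a$ if $a\in A_k$, and $\mu=\bot$ otherwise.
10: **end for**

---

### B. Convergence Analysis

Fix a game in $\mathfrak G(\omega)$, take $L$ from Lemma 1, and choose an integer $k_0\ge\max\{N,m_1,\dots,m_N,L+1\}$. Define the *true tables* by
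$$f^{\rm true}_{l,i}(\zeta)=\lfloor q_lT_i(\zeta)+\sigma_{i,l}\rfloor/q_l,\qquad\zeta\in\Lambda_l^m .$$
Rounding changes a value by less than $1/q_l$. For $l\ge L$, Lemma 1 and (4) therefore show that $f_l^{\rm true}$ is an $l$-table and that its extension satisfies
$$|f_l^{\rm true}-T|\le\varepsilon_l/4\quad\text{on }[0,1]^m.\tag{6}$$
Call a stage $k\ge k_0$ *clean* if the players' labels are distinct and every reading in line 7 agrees with the true table.

**Lemma 5.** *If stages $k-1$ and $k$ are clean, then $\operatorname{Gap}(X^t)\le5L\varepsilon_k$ in every round of stage $k$, whatever happened earlier.*

*Proof.* In a clean stage, the actual dimensions, labels and memories, together with the two true tables, form one of the listed worlds. This holds for arbitrary memories, since all combinations were included. By induction along the script, each player's variable $a$ is its type in that world.

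At the end of stage $k-1$, the memories are therefore the types of a world of $\mathsf M_{k-1}$ with map $f_{k-1}^{\rm true}$. By (6),
$$|f_{k-1}^{\rm true}-f_k^{\rm true}|\le(\varepsilon_{k-1}+\varepsilon_k)/4\le\varepsilon_k$$
on the cube, and hence everywhere. So the actual world of stage $k$ is protected.

By admissibility and (6), every grid profile $z$ used in stage $k$ satisfies $|z-T(z)|\le2\varepsilon_{k-1}+\varepsilon_{k-1}/4\le5\varepsilon_k$. Lemma 1 completes the proof. ∎

**Theorem 2.** *Under exact feedback, Algorithm 1 with $n_k=1$ learns every game in $\mathfrak G(\omega)$.*

*Proof.* A stage $k\ge k_0$ is clean unless two labels coincide, which has probability at most $N^22^{-k}$. By the Borel–Cantelli lemma, almost surely all late stages are clean. Every stage is finite and nonempty, so Lemma 5 gives $\operatorname{Gap}(X^t)\to0$. ∎

*Remark 1.* If feedback is exact and the players have distinct positive integer identifiers, they can use these as labels and set all offsets to zero. The rule is then deterministic. Concavity was used only to identify the zeros of $\operatorname{Gap}$ with Nash equilibria. Without it, the rule converges to the set of first-order equilibria.

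## V. No-Regret Learning under Noisy Feedback

Let $J_k$ be the number of probes in stage $k$. From now on, take
$$\beta_k=\frac{2^{-k}}{4k^2q_k(q_k+1)^{k^2}},\qquad n_k=\big\lceil2^kkJ_k\beta_k^{-2}\big\rceil .$$
To protect a player against opponents who do not follow the rule, we stretch each round of Algorithm 1 into a block and monitor regret within the block. Let $k(n)$ be the stage containing the $n$th round of Algorithm 1. This is a deterministic sequence with $k(n)\le n$ and $k(n)\to\infty$.

---
**Algorithm 2** Scripted Play with an OMD Safeguard, for player $i$

---
1: **for** blocks $n=1,2,\dots$, of $n^4$ rounds each, **do**
2: &emsp;Play the $n$th action $x_i$ of Algorithm 1. Pass the feedback of this first round, and no other, to Algorithm 1.
3: &emsp;Keep playing $x_i$ as long as $\max_{p\in\mathcal X_i}\langle\sum_s\hat v_i^s,p-x_i\rangle\le n^4/k(n)$, where the sum runs over the block so far.
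4: &emsp;After a violation, run OMD for the rest of the block: play $\Pi_i(n^{-2}\sum_s\hat v_i^s)$, where the sum runs over the rounds since the switch.
5: **end for**

---

**Theorem 3.** *Algorithm 2 has no regret. Under Assumption 1, it learns every game in $\mathfrak G(\omega)$:*
$$\operatorname{dist}(X^t,\mathcal X^*)\to0\quad\text{almost surely}.$$

*Proof.* *Step 1: Late stages are clean.* The first rounds of the blocks form a run of Algorithm 1 under Assumption 1. Fix $k\ge k_0$. Consider all coordinates of the vectors $q_lT_i(\zeta)+\sigma_{i,l}$, over all players, both levels $l$, and all $\zeta\in\Lambda_l^m$. There are at most $2k^2(q_k+1)^{k^2}$ of them. Each lies within $q_l\beta_k$ of an integer with probability at most $2q_k\beta_k$. So, with probability at least $1-2^{-k}$, none does.

The joint action $x$ is constant during a probe, and the feedback errors are martingale differences. Hence $\mathbf E\|\bar v_i-v_i(x)\|^2\le V/n_k$. By Chebyshev's inequality, all averages in the stage are accurate to within $\beta_k$, except with probability at most $kJ_kV/(n_k\beta_k^2)\le V2^{-k}$.

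Outside these two exceptional events, every reading is correct, because $\Pi_i$ is nonexpansive. Stage $k$ thus fails to be clean with probability at most $(N^2+1+V)2^{-k}$. By Borel–Cantelli and Lemma 5, almost surely every late block $n$ starts at a joint action $x$ with
$$\operatorname{Gap}(x)\le5L2^{-k(n)}\le\frac1{2k(n)} .\tag{7}$$

*Step 2: The safeguard is used finitely often.* Suppose (7) holds in block $n$. Until some player switches, the joint action remains $x$. If player $i$ is the first to switch, some partial sum over the block must satisfy
$$\sqrt{m_i}\,\Big\|\sum_s\big(\hat v_i^s-v_i(X^s)\big)\Big\|>\frac{n^4}{2k(n)} .$$
By Doob's maximal inequality, this has probability at most $4m_iVk(n)^2/n^4\le4m_iV/n^2$. These bounds are summable. Almost surely, no player switches in any late block, and (7) gives convergence.

*Step 3: Regret.* Let the player face arbitrary concave payoffs with true gradients $g^s$ at its actions. By concavity, its regret is at most $\max_p\sum_s\langle g^s,p-X_i^s\rangle$. Replacing $g^s$ by $\hat v_i^s$ costs $O(\sqrt t)$ in expectation. Indeed, $\mathbf E\|\sum_{s\le t}(g^s-\hat v_i^s)\|\le\sqrt{Vt}$, and each term $\langle g^s-\hat v_i^s,X_i^s\rangle$ has mean zero.

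Now consider $\sum_s\langle\hat v_i^s,p-X_i^s\rangle$ over any initial part of block $n$. The rounds before the switch contribute at most
$$n^4/k(n)+\sqrt{m_i}\max_s\|\hat v_i^s\| .$$
Euclidean OMD with step $\alpha$ contributes at most $\|p\|^2/(2\alpha)+\alpha\sum_s\|\hat v_i^s\|^2$ [2, Theorem 2.11]. Here $\alpha=n^{-2}$ and $\mathbf E\max_s\|\hat v_i^s\|\le n^2\sqrt V$. The expected maximum over $p$ is therefore at most $n^4/k(n)+O(n^2)$.

If round $t$ lies in block $n$, then $t\sim n^5/5$. Since $k(n)\to\infty$, summing over the first $n$ blocks gives $o(t)$. ∎

*Remark 2.* Algorithm 1 also converges when players observe only their own realized payoffs. Choose coordinates in which $\mathcal X_i$ contains a ball with center $c_i$ and radius $\rho_i$; players with a single action can be ignored. In line 6, play
$$\hat x_i=(1-r_k)x_i+r_k(c_i+\rho_ie_i)$$
with a fresh uniform unit vector $e_i$, and use the estimator $m_iu_i(\hat x)e_i/(r_k\rho_i)$ of [27]. By the divergence theorem, its mean is an average of $v_i$ over points within $r_k$ of $x$. Its bias is thus $O(\omega(r_k))$, and its second moment is $O(r_k^{-2})$. Choose $r_k\le2^{-k}$ with $k\omega(r_k)\le\beta_k$, and multiply $n_k$ by $\lceil r_k^{-2}\rceil$. The bias is eventually below $\beta_k/2$, so Step 1 again gives failure probability $O(2^{-k})$. Since $|\hat x-x|\le r_k\to0$, the actual play converges to $\mathcal X^*$.

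## VI. The Modulus of Continuity Is Necessary

With exact feedback, OMD needs no modulus of continuity in variationally stable games [1, Theorem 3]. We now show that in general games every rule needs one. Feedback in this section is exact, so the seed determines the play. We compare different games using the same seed.

### A. A Family of Seven-Player Games

The players have scalar actions $s,b^+,b^-,o^+,o^-\in[0,1]$ and $p,p'\in[-2,2]$. Let $\chi$ equal $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, and let it be linear in between. The gradients are
$$\begin{aligned}
v_s&=\varphi(s), & v_{b^\pm}&=\psi^\pm(s),\\
v_p&=2p'-(p')^3+b^+-b^--p,\qquad & v_{p'}&=p-p',\\
v_{o^\pm}&=\chi(\pm p)-o^\pm .
\end{aligned}\tag{8}$$
Here $\psi^\pm$ are continuous, and $\varphi$ is Lipschitz and nonincreasing with a unique zero $\theta\in(0,1)$. Each gradient is nonincreasing in the player's own action, so integration gives a concave game.

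The players $b^\pm$ turn small changes in $\psi^\pm$ into large moves. Such a move can force the pair $(p,p')$ to jump. The observers $o^\pm$ must anticipate the jump.

Let $\Delta=|v_p|+|v_{p'}|+|v_{o^+}|+|v_{o^-}|$. This function is the same in all games (8). Every equilibrium satisfies
$$s=\theta,\qquad p'=p,\qquad o^\pm=\chi(\pm p),\qquad p^3-p=b^+-b^- .$$
The last equation holds because $v_p$ points inward when $p=p'=\pm2$. In particular, $\Delta$ vanishes at every equilibrium.

If $\Delta=0$ and $b^-=0$, then $p^3-p\ge0$, so $p\notin(0,1)$. By compactness and symmetry, there is $\kappa\in(0,\frac12)$ such that $\Delta\le\kappa$ and $b^\mp\le\kappa$ imply $\pm p\notin[\frac14,\frac34]$. In that case $\chi(\pm p)$ is the integer nearest to $o^\pm$. Thus
$$\Delta\le\kappa,\ \ b^\mp\le\kappa\quad\Longrightarrow\quad v_{o^\pm}=\operatorname{round}(o^\pm)-o^\pm .\tag{9}$$
Under these conditions, an observer's feedback is a function of its own action and tells it nothing.

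**Lemma 6.** *For every rule, $\varphi$ can be chosen so that almost surely $s^t\ne\theta$ for all $t$.*

*Proof.* Given a binary sequence $c$, let $I_0=[0,1]$, and let $I_{j+1}$ be the closed second or fourth fifth of $I_j$, according to $c_{j+1}$. Let $\theta_c$ be the common point of these intervals. Let $g_j$ be the continuous function that equals $1$ to the left of $I_j$, $0$ on $I_{j+1}$, and $-1$ to the right of $I_j$, and is linear on the two remaining pieces. Then $\varphi_c=\sum_{j\ge0}10^{-j}g_j$ is Lipschitz and nonincreasing, with unique zero $\theta_c$. Outside $I_j$, it depends only on $c_1,\dots,c_j$.

Fix the seed, and suppose that $t$ is the first round with $s^t=\theta_c$. All earlier actions lie outside some $I_j$. Then $s^t$, and hence $c$, is determined by $(t,c_1,\dots,c_j)$. So only countably many sequences $c$ have this property for a given seed. Drawing $c$ uniformly and applying Fubini's theorem proves the lemma. ∎

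### B. The Impossibility Theorem

**Theorem 4.** *Suppose that a rule learns, under exact feedback, all games (8) with Lipschitz gradients. Then there is a modulus $\omega^*$ with the following property. For every modulus $\omega$ not dominated by $\omega^*$, there is a game (8) in $\mathfrak G(\omega)$ in which*
$$\mathbf P\big(\operatorname{dist}(X^t,\mathcal X^*)\not\to0\big)\ge0.3 .$$

*Proof.* Fix $\varphi$ from Lemma 6. The path $(s^t)$ does not depend on $\psi^\pm$. Choose a positive nonincreasing function $\rho(t)$ such that
$$\mathbf P\Big(\min_{t'\le t}|s^{t'}-\theta|>\rho(t)\Big)\ge0.95 .\tag{10}$$
On this event, changes to $\psi^\pm$ within distance $\rho(t)$ of $\theta$ affect neither play nor feedback through round $t$. A *tent* of height $h$ and radius $\rho$ is the function $h\max\{0,1-|s-\theta|/\rho\}$.

*Step 1: Forcing one failure.* Let $G$ be a Lipschitz game (8) with $\psi^+(\theta)=\psi^-(\theta)=-\delta<0$. In $G$, almost surely $\Delta\to0$ and $b^\pm\to0$. For any sufficiently large $t_1$, with probability at least $0.95$,
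$$\Delta,\ b^+,\ b^-\le\kappa\quad\text{in all rounds }t\ge t_1.\tag{11}$$
Since $\chi(p)\chi(-p)=0$, the events $\{o^+\to1\}$ and $\{o^-\to1\}$ are almost surely disjoint. One of them has probability at most $1/2$. We treat the case where it is the first; the other is symmetric.

Obtain $G'$ by adding to $\psi^+$ a tent of height $2\delta$ and radius $\rho(t_1)$. The unique equilibrium of $G'$ has $b^+=1$, $b^-=0$, $p>1$ and $o^+=1$. Hence $o^+\to1$ almost surely in $G'$.

With probability at least $0.4$, the seed has all of the following properties:

- The two games produce the same play and feedback through round $t_1$.
- Property (11) holds in $G$.
- The action $o^+$ tends to $1$ in $G'$ but not in $G$.

For such a seed, $\Delta>\kappa$ in some round $t\ge t_1$ of $G'$. Suppose otherwise. Player $b^-$ receives the same feedback in both games, so $b^-\le\kappa$ from round $t_1$ on in both. By (9), the feedback of $o^+$ is from then on the same function of its own action in both games. By induction on $t$, its two paths coincide, which is a contradiction.

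Consequently, there is $t_2>t_1$ such that
$$\mathbf P_{G'}\big(\Delta>\kappa\text{ in some round of }[t_1,t_2]\big)\ge0.35 .\tag{12}$$
For any $\delta'\in(0,\delta)$, we can now *reset* both values $\psi^\pm(\theta)$ to $-\delta'$. This takes one tent for each function, with radius $\rho(t_2)$ and height at most $2\delta$ in absolute value.

*Step 2: Repeating the failure.* Let $n_1<n_2<\cdots$ be positive integers. Start with $\psi^\pm\equiv-2^{-n_1}$. At iteration $j$, apply Step 1 with $\delta=2^{-n_j}$ and with $t_1$ beyond all earlier windows. Then reset to $\delta'=2^{-n_{j+1}}$. Fix the choices so that the $j$th window $[t_1,t_2]$ depends only on $(n_1,\dots,n_j)$.

The heights of the tents are summable, so $\psi^\pm$ converge uniformly and define a concave game $G_\infty$. This game differs from the $j$th game $G'$ only within distance $\rho(t_2)$ of $\theta$. By (10) and (12), in $G_\infty$ each window contains a round with $\Delta>\kappa$ with probability at least $0.3$. By the reverse Fatou lemma, $\Delta>\kappa$ infinitely often with probability at least $0.3$.

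*Step 3: Controlling the modulus.* Only finitely many increasing sequences $(n_1,\dots,n_j)$ have $n_j\le n$. Let $r_n>0$ be the minimum of $2^{-n}$ and all their radii $\rho(t_2)$. Define the modulus
$$\omega^*(r)=\sum_{n\ge1}2^{-n}\min\{1,r/r_n\}.$$
If $\omega(r_n)\le C2^{-n}$ for all $n$, then $\omega\le2C\omega^*$ on every interval $[r_{n+1},r_n]$, so $\omega^*$ dominates $\omega$. If $\omega$ is not dominated, we can therefore choose $n_1<n_2<\cdots$ with $\omega(r_{n_j})\ge2^{j-n_j}$.

For this sequence, iteration $j$ adds at most two tents to each of $\psi^\pm$. Each has absolute height at most $2^{1-n_j}$ and radius at least $r_{n_j}$. By (1), its values at two points a distance $r$ apart differ by at most
$$2^{1-n_j}\min\{1,r/r_{n_j}\}\le2^{1-j}\omega(r).$$
Summing over $j$ gives $G_\infty\in\mathfrak G(\omega)$. ∎

The positive and negative results combine into an exact criterion.

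**Theorem 5.** *Let $\Omega$ be a nonempty family of moduli, and let $\mathfrak G=\bigcup_{\omega\in\Omega}\mathfrak G(\omega)$. The following are equivalent.*

1) *Some rule learns every game in $\mathfrak G$ under exact feedback.*
2) *Some no-regret rule learns every game in $\mathfrak G$ under all feedback satisfying Assumption 1.*
3) *One modulus dominates every member of $\Omega$.*

*In particular, one no-regret rule learns all concave games with Hölder gradients, and no rule learns all concave games.*

*Proof.* If $\omega^*$ dominates every member of $\Omega$, then $\mathfrak G\subset\mathfrak G(\omega^*)$. So 3) implies 2) by Theorem 3. Exact feedback satisfies Assumption 1, so 2) implies 1). The class $\mathfrak G$ contains all concave games with Lipschitz gradients, so 1) implies 3) by Theorem 4. Finally, the family of all moduli violates 3), because $\omega^*$ never dominates $\sqrt{\omega^*}$. ∎

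## VII. Conclusion and Future Work

Almost sure convergence of the last iterate to the Nash equilibria is compatible with no regret, noisy private feedback, and arbitrary strategic structure. Among classes of concave games defined by moduli of continuity, the only requirement is a common modulus. Variational stability remains the reason that an algorithm as simple as OMD succeeds, but it does not mark the limit of what uncoupled players can learn.

Several questions remain. We have not tried to optimize the speed of convergence, and we do not know whether the same generality is compatible with $O(\sqrt t)$ regret. Our rule relies on a common round counter. Finally, Theorem 4 uses seven players, and we leave open the smallest number for which continuity of the gradients is insufficient.
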